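# Asymptotically optimal binary implementation of multi-bit weight quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized inner products can be evaluated as weighted sums of binary inner products, each consisting of XNor operations and a bit count. The usual method needs one binary product for every pair of an activation bit and a weight bit. We ask how many are necessary when each entry may be encoded by arbitrary sign functions.

Fix a finite weight codebook with at least two distinct absolute values, let activations lie in $[-1,1]$, and allow an error of $2^{-k}$ per entry. We prove that, as $k\to\infty$, the minimum number of binary products is $(2+o(1))k$ for almost every codebook, regardless of its size. To leading order, this is the cost of 2-bit weights. Every fixed codebook can be implemented with $(4+o(1))k$ products. The value 2 is not universal, since uniform grids with five or more levels need at least $\frac{45}{22}k-O(1)$.

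The lower-order terms depend on the codebook, and we do not count the cost of encoding individual entries.

## 1. Introduction

Binary arithmetic makes neural network inference cheap, but one bit is rarely enough to represent a weight accurately. The choice of a weight codebook is therefore a compromise between its quantization error and the cost of multiplying by its elements. Previous work approaches this compromise in three ways.

**Scaled binary codebooks:** A weight is written as $\sum_{j\le k^w}v_jt_j$ with $t_j\in\{-1,1\}$, and an activation is written in the same way with $k^a$ terms. An inner product then splits into $k^ak^w$ binary inner products. This is the basis of multi-bit binary networks [2, 3, 4] and of bit-serial accelerators [5]. Pouransari, Tu and Tuzel [1] find the least squares codebook of this form for two bits. They are motivated by experiments in which two bits give the best balance of cost and accuracy.

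**General codebooks:** Unrestricted levels, such as those of Lloyd [6], give the smallest quantization error. They are set aside in [1] because they appear to have no efficient bitwise implementation. One can accumulate activations separately for each level [7], but in binary form the cost of this grows with the number of levels.

**Fast multiplication:** The methods of Karatsuba and Toom [8] save digit products when both operands are long integers. Residue methods [9] also save products, using a nonlinear reconstruction and moduli whose product grows with the vector length. Neither addresses the optimal cost for a given real codebook. Information-theoretic bounds for quantized matrix multiplication [10] count stored bits rather than binary products.

We study a fixed weight codebook together with activations of high precision, which is the regime of weight-only quantization. In this regime the compromise disappears to leading order. A codebook arbitrarily close to Lloyd's, with any fixed number of levels, needs no more binary products than the 2-bit quantizer of [1].

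### 1.1 Main contributions

Throughout, the codebook is fixed and the activation precision $k$ tends to infinity.

- We determine the optimal number of binary products, $(2+o(1))k$, for almost every codebook with at least two distinct absolute values. For an explicit dense family of codebooks it is $2k+O(\sqrt k)$ (Section 3.3).
- We show that every codebook needs at most $(4+o(1))k$ products. For integer weights and $k$-bit integer activations, the result can be made exact at the same cost (Section 3.4).
- We show that uniform grids with at least five levels are strictly more expensive than typical codebooks (Section 3.5).
- For hardware with $r$ weight values in place of two, we obtain the constant $r/(r-1)$ for almost every codebook. It is optimal in the limit of large codebooks (Section 4).

## 2. Binary implementation of a codebook

Let $W\subset\mathbb R$ be a finite codebook with $W\ne\{0\}$. A **scheme** of size $m$ consists of real coefficients $c_l$ and functions $s_l:[-1,1]\to\{-1,1\}$ and $t_l:W\to\{-1,1\}$, for $1\le l\le m$. We define $m_W(k)$ as the least size of a scheme with

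$$
\Big|\,xw-\sum_{l=1}^m c_l\,s_l(x)\,t_l(w)\Big|\le 2^{-k}\qquad\text{for all }x\in[-1,1],\ w\in W. \tag{1}
$$

Applying the sign functions entrywise to vectors of length $N$ gives

$$
\Big|\,\langle \boldsymbol x,\boldsymbol w\rangle-\sum_{l=1}^m c_l\,\langle s_l(\boldsymbol x),t_l(\boldsymbol w)\rangle\Big|\le N2^{-k}. \tag{2}
$$

Each inner product in the sum is binary. The formula of [1] is the special case in which $l$ runs over pairs of an activation bit and a weight bit. In a product of two $N\times N$ matrices, the scheme uses $mN^3$ XNor operations, while encoding and read-out are performed only $O(N^2)$ times. For this reason we take $m$ as the cost.

Logarithms are in base 2. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $W$.

Negating all $t_l(w)$ turns a scheme for $w$ into one for $-w$, so only absolute values matter. Rescaling $W$ shifts $k$ by a bounded amount. We therefore divide the distinct absolute values by the largest one and call the results the **magnitudes** of $W$:

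$$
1=\zeta_1>\zeta_2>\dots>\zeta_q\ge0 .
$$

Sign vectors span $\mathbb R^q$, so binary expansion of $x$ gives $m_W(k)\le qk+O(1)$. For a $k^w$-bit scaled binary codebook it gives $m_W(k)\le k^wk+O(1)$. We call these the **bit-plane** bounds.

**Discussion:** The linear read-out in (2) is not a restriction for long vectors. Suppose that, for every $N$, some function of the $m$ binary inner products recovers $\langle\boldsymbol x,\boldsymbol w\rangle$ within $N2^{-k}$. In Appendix D we show that $m_W(k)\le m+1$. Our lower bounds therefore hold for all such read-outs.

## 3. The optimal number of binary products

### 3.1 One and two magnitudes

For $q=1$ we have $m_W(k)=k+O(1)$, because a scheme of size $m$ produces at most $2^m$ values for each weight. A second magnitude doubles the cost.

**Theorem 1.** *If $q\ge2$, then $m_W(k)\ge 2k-O(1)$.*

To see this, take $w,w'\in W$ with $|w|\ne|w'|$, and let $I_\pm=\{l:t_l(w')=\pm t_l(w)\}$. Adding and subtracting the two instances of (1) gives

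$$
\Big|\,x(w\pm w')-2\sum_{l\in I_\pm}c_ls_l(x)t_l(w)\Big|\le 2^{1-k}.
$$

The sum takes at most $2^{|I_\pm|}$ values, while $x(w\pm w')$ fills an interval of length $2|w\pm w'|$. Hence $2^{|I_\pm|}\ge 2^{k-1}|w\pm w'|$. The theorem follows since $m=|I_+|+|I_-|$. $\blacksquare$

The bit-plane bound is thus optimal for $q=2$, which includes ternary and 2-bit scaled binary quantization.

### 3.2 Three magnitudes

The first saving appears at $q=3$. Define

$$
\boldsymbol t^0=(1,1,1),\quad \boldsymbol t^1=(1,-1,-1),\quad \boldsymbol t^2=(-1,1,-1),\quad \boldsymbol t^3=(-1,-1,1). \tag{3}
$$

Take the levels $\boldsymbol a=(1,\sqrt2,\sqrt3)$, and put $\theta_1=\sqrt2+\sqrt3$ and $\theta_2=1+\sqrt3$. For $x=u\theta_1+u'\theta_2$, direct expansion gives

$$
2x\,\boldsymbol a=\theta_1\theta_2\,(u+u')\,\boldsymbol t^0+(1-\sqrt2)\theta_1\,u\,\boldsymbol t^1-(1-\sqrt2)\theta_2\,u'\,\boldsymbol t^2+(u+2u')\,\boldsymbol t^3. \tag{4}
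$$

Let $u$ and $u'$ range over the $b$-bit integers. Then $x$ takes $2^{2b}$ distinct values, and each of $u+u'$, $u$, $u'$ and $u+2u'$ has at most $b+2$ bits. So (4) handles $2b$ bits of activation with $4b+O(1)$ binary products, where the bit-plane method uses $6b+O(1)$.

### 3.3 Any number of magnitudes

Let $q'$ be the number of nonzero magnitudes, so that $q'$ is $q$ or $q-1$. Define

$$
K=\mathbb Q(\zeta_2^2,\dots,\zeta_q^2),\qquad E=\mathbb Q(\zeta_2,\dots,\zeta_q).
$$

We call $W$ **sign-independent** if $[E:K]=2^{q'-1}$, which is the largest possible degree. Equivalently, the signs of $\zeta_2,\dots,\zeta_{q'}$ can be changed independently by automorphisms of $E$. There are two basic examples.

- The numbers $\zeta_2,\dots,\zeta_{q'}$ are algebraically independent. This holds for Lebesgue-almost every choice of the nonzero absolute values.
- The nonzero absolute values are $r_j\sqrt{p_j}$, with rational $r_j$ and distinct primes $p_j$. Such codebooks are dense, and they have $K=\mathbb Q$.

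**Theorem 2.** *If $q\ge2$ and $W$ is sign-independent, then*

$$
m_W(k)=2k+o(k).
$$

*If in addition $K=\mathbb Q$, then $m_W(k)=2k+O(\sqrt k)$.*

The lower bound is Theorem 1. The construction has three steps.

#### 3.3.1 A linear identity

The first step generalizes (4). Put $n=2^{q-1}$ and $\mathcal T=\{t\in\{-1,1\}^q:t_1=1\}$, so that $|\mathcal T|=n$.

**Proposition 3.** *Let $W$ be sign-independent with $q\ge2$. There are $\theta_1,\dots,\theta_{n/2}\in E$, linearly independent over $K$, and numbers $\beta_{t,i}\in K$ and $c_t\in E$, such that*

$$
\zeta_j\,\theta_i=\sum_{t\in\mathcal T}c_t\,\beta_{t,i}\,t_j\qquad(1\le j\le q,\ \ 1\le i\le n/2). \tag{5}
$$

Thus $n/2$ independent activation digits can be multiplied by every magnitude using only $n$ linear forms in those digits. This is the source of the constant 2.

The proof, in Appendix A, uses the curve

$$
\xi_j^2=1+(\zeta_j^2-1)z\qquad(2\le j\le q).
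$$

This curve passes through all the sign patterns at $z=0$ and through the codebook at $z=1$.

Multiplication by evaluation and interpolation on a curve is due to Chudnovsky and Chudnovsky [11]. We use a divisor of degree one less than the genus that has no sections. Such divisors appear in Ballet's refinement of that method [12] and in the construction of Ulrich bundles on curves [13]. Here they make the rate independent of the genus.

#### 3.3.2 Exact schemes on finite sets

For a finite set $A\subset\mathbb R$, let $e(A)$ be the least size of a scheme, with the $s_l$ defined on $A$, that has zero error on $A\times W$.

**Proposition 4.** *Let $W$ be sign-independent with $q\ge2$. For each $\varepsilon>0$ there is a finite set $A\subset E$ with $|A|\ge2$ and $e(A)\le(2+\varepsilon)\log|A|$.*

We draw the digits from a box in $K$ that grows very little under multiplication by the $\beta_{t,i}$ (Appendix B). This device comes from interference alignment [14, 15].

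#### 3.3.3 From a finite set to an interval

The set $A$ may be spaced very unevenly. Sums of random dilates of $A$ remove this defect. Let

$$
\kappa(A)=\frac{\max_{a\in A}|a|}{\min_{a\ne a'}|a-a'|}.
$$

**Proposition 5.** *Let $W$ be any codebook with $\max_{w\in W}|w|=1$. For every finite $A\subset\mathbb R$ with $|A|\ge2$,*

$$
m_W(k)\le e(A)\Big\lceil\frac{k}{\log|A|}\Big\rceil+O\big(\log(2+k\,\kappa(A))\big), \tag{6}
$$

*where the implied constant depends only on $q$.*

The proof, in Appendix C, follows the covering arguments for random subset sums in [16, 17]. Propositions 4 and 5 give $\limsup m_W(k)/k\le2+\varepsilon$ for every $\varepsilon>0$. This proves the first part of Theorem 2. The second part is proved at the end of Appendix C.

**Discussion:** The root mean squared error of a quantizer changes by at most $\delta$ when each level moves by at most $\delta$. Hence, for any weight distribution with finite variance and any fixed number of levels, the least squares error can be approached arbitrarily closely by codebooks with $m_W(k)\le2k+O(\sqrt k)$.

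Irrational levels are not essential either. For each $q\ge2$ and $\varepsilon>0$ there is a nonzero integer polynomial $\Phi$ such that

$$
\Phi(\zeta_2,\dots,\zeta_q)\ne0\quad\Longrightarrow\quad\limsup_{k\to\infty}\frac{m_W(k)}k\le2+\varepsilon. \tag{7}
$$

We prove this in Appendix B. In particular, the bound in (7) holds for a dense set of rational codebooks.

### 3.4 Arbitrary codebooks

**Theorem 6.** *Every codebook satisfies $m_W(k)\le4k+o(k)$. If $W\subset\mathbb Z$, there is also a scheme of size $4k+o(k)$ that is exact for all $w\in W$ and all integers $|x|\le2^k$.*

For the first claim we may assume $|W|\ge2$. Choose numbers $\tau_w>|w|$, one for each $w\in W$, that are algebraically independent over $\mathbb Q(W)$. Both $\{w+\tau_w\}$ and $\{\tau_w\}$ are then sign-independent. Apply Theorem 2 to each with precision $k+1$, and use

$$
xw=x(w+\tau_w)-x\tau_w.
$$

For the second claim, apply a scheme of size $m=m_W(k)$ to $x/2^k$. Multiply its coefficients by $2^k$ and round them to integers. The error $\delta(x,w)$ is now an integer of absolute value at most $1+m/2$. Write

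$$
\delta(x,w)=\sum_{w'\in W}\delta(x,w')\,\mathbf 1[w=w'].
$$

By binary expansion, each $\delta(\cdot,w')$ is a linear combination of $O(\log m)$ sign functions. Each indicator is the average of two sign functions. So $O(|W|\log m)$ further terms cancel the error. $\blacksquare$

### 3.5 Uniform grids

Some hypothesis is needed in Theorem 2.

**Theorem 7.** *Suppose $W$ contains $w_1,w_2,w_3$ with distinct absolute values and $w_1+w_3=2w_2$. Then*

$$
m_W(k)\ge\tfrac{45}{22}\,k-O(1).
$$

This applies to every uniform grid with at least five levels, since three consecutive levels lie on one side of zero (zero included). The proof, in Appendix D, uses the sum-difference inequality of Katz and Tao [18].

Fixed-point weights are therefore asymptotically more expensive than almost all of their small perturbations. Similar contrasts between rational and generic coefficients are known for interference channels [19] and for sum-difference exponents [20].

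## 4. Larger hardware alphabets

Suppose the weight-side functions $t_l$ take values in a set $T\subset\mathbb Q$ of size $r\ge2$, while the $s_l$ remain binary. Let $m^T_W(k)$ be the least size in (1).

**Theorem 8.** *If $W$ consists of $q$ algebraically independent numbers, then*

$$
\frac{q-1}{q}\cdot\frac{r}{r-1}\,k-O(1)\;\le\; m_W^T(k)\;\le\;\frac r{r-1}\,k+o(k).
$$

The proof is in Appendix E. For example, ternary hardware implements almost every codebook with at most $(3/2+o(1))k$ products, and 4-bit hardware does so with at most $(16/15+o(1))k$.

## 5. Comparison with bit-plane methods

Table 1 collects the results for binary hardware.

| Weight codebook | Bit-plane | Lower bound | Upper bound |
|---|---|---|---|
| One magnitude | $1$ | $1$ | $1$ |
| Two magnitudes | $2$ | $2$ | $2$ |
| Almost every codebook, $q\ge2$ | $q$ | $\mathbf 2$ | $\mathbf 2$ |
| $k^w$-bit scaled binary, $q\ge2$ | $k^w$ | $2$ | $\min(k^w,4)$ |
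| Symmetric uniform grid, $2^{k^w}\ge8$ levels | $k^w$ | $45/22$ | $\min(k^w,4)$ |
| Any codebook, $q\ge2$ | $q$ | $2$ | $\min(q,4)$ |

*Table 1. Binary products per bit of activation precision, as $k\to\infty$ with the codebook fixed.*

These are asymptotic statements, and we claim no speed-up at the precisions used today. The construction involves $2^{q-1}$ sign patterns, so its lower-order terms are large for large codebooks. The coefficients $c_l$ may require high precision. The activation encoder is a nearest-point search in a finite set, for which we give no fast algorithm.

## 6. Conclusion

For almost every fixed codebook with more than one magnitude, two binary inner products per activation bit are asymptotically necessary and sufficient. The number of weight levels does not enter the leading term. Four products per bit suffice for every codebook, and uniform grids with at least five levels need strictly more than two. The exact constant for those grids remains open, as does the smallest precision at which the savings begin.

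## Appendix A. The linear identity

In this appendix we prove Proposition 3. We use standard facts about a function field $F/K$ in one variable, of genus $g$ [21, Chapter 1].

- For nonconstant $f$, the zero divisor $(f)_0$ and the pole divisor $(f)_\infty$ both have degree $[F:K(f)]$.
- The space $\mathcal L(G)=\{f:(f)\ge-G\}\cup\{0\}$ has dimension at least $\deg G+1-g$. Equality holds when $\deg G\ge2g-1$ (Riemann–Roch).

**The curve.** Put $\xi_1=1$ and

$$
F=K(z,\xi_2,\dots,\xi_q),\qquad \xi_j^2=1+(\zeta_j^2-1)z .
$$

The right-hand sides are pairwise coprime linear polynomials, so $[F:K(z)]=n$.

For $t\in\mathcal T$, the substitution $\xi_j\mapsto t_j\sqrt{1+(\zeta_j^2-1)z}$ embeds $F$ in $K((z))$. It defines a place $P_t$ of degree one, with local parameter $z$ and $\xi_j(P_t)=t_j$. These $n$ places are distinct, so $(z)_0=Z:=\sum_tP_t$. The existence of a place of degree one also shows that $K$ is the full constant field.

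For every $j\ge2$ we have $2(\xi_j)_\infty=(z)_\infty$. Hence $\xi_2,\dots,\xi_q$ have the same pole divisor $H$, and

$$
(z)=Z-2H,\qquad\deg H=n/2. \tag{8}
$$

**The place of the codebook.** The homomorphism $K[z,\xi_2,\dots,\xi_q]\to E$ given by $z\mapsto1$ and $\xi_j\mapsto\zeta_j$ extends to a place $P_*$ whose residue field contains $E$. There are two cases.

- If $\zeta_q\ne0$, then $\deg P_*\ge[E:K]=n$. Since $P_*\le(z-1)_0$ and this divisor has degree $n$, we get $(z-1)=P_*-2H$.
- If $\zeta_q=0$, then $\deg P_*\ge[E:K]=n/2$. Since $P_*\le(\xi_q)_0$ and this divisor has degree $n/2$, we get $(\xi_q)=P_*-H$.

In both cases the residue field is exactly $E$, and there is a function $\varphi$ with

$$
(\varphi)\le P_*-H. \tag{9}
$$

**A divisor without sections.** Consider the divisors $G=\sum_t\nu_tP_t$ with $\mathcal L(G)=0$. They exist, and all of them have degree at most $g-1$. Choose one of maximal degree. We claim that $\deg G=g-1$.

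By maximality, for each $t$ there is $h_t\in\mathcal L(G+P_t)\setminus\mathcal L(G)$. It has order exactly $-\nu_t-1$ at $P_t$, and order at least $-\nu_{t'}$ at every other $P_{t'}$.

The $Mn$ functions $z^{-i}h_t$ with $0\le i<M$ lie in $\mathcal L(G+MZ)$, and they are linearly independent. Indeed, in a nontrivial linear combination choose a term $z^{-i}h_t$ with $i$ as large as possible. At $P_t$ it has strictly smaller order than every other term, so the combination is nonzero.

For large $M$, Riemann–Roch now gives $Mn\le\deg G+Mn+1-g$. This proves the claim.

**Evaluation.** Put $V=\mathcal L(G+H)$ and $V^+=\mathcal L(G+2H)$. Then

$$
\dim V\ge n/2,\qquad \xi_jV\subset V^+\quad(1\le j\le q).
$$

Functions in $V^+$ have no pole at $P_*$. If $f\in V$ and $f(P_*)=0$, then (9) gives $f/\varphi\in\mathcal L(G)$, so $f=0$. Evaluation at $P_*$ is therefore injective on $V$.

For $f\in V^+$ define $\ell_t(f)=(z^{\nu_t}f)(P_t)\in K$. If every $\ell_t(f)$ is zero, then (8) gives $f/z\in\mathcal L(G)$, so $f=0$. Thus $(\ell_t)_t:V^+\to K^n$ is injective, and every $K$-linear map on $V^+$ factors through it. In particular there are $c_t\in E$ with

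$$
f(P_*)=\sum_{t\in\mathcal T}c_t\,\ell_t(f)\qquad(f\in V^+). \tag{10}
$$

Choose linearly independent $f_1,\dots,f_{n/2}\in V$, and set $\theta_i=f_i(P_*)$ and $\beta_{t,i}=\ell_t(f_i)$. The $\theta_i$ are linearly independent over $K$. Since $\ell_t(\xi_jf_i)=t_j\beta_{t,i}$, applying (10) to $\xi_jf_i$ gives (5). $\blacksquare$

## Appendix B. Exact schemes

In this appendix we prove Proposition 4 and (7). We normalize $W$ so that its absolute values are the $\zeta_j$.

Let $U_D\subset K$ be the $\mathbb Q$-span of all products of at most $D$ of the numbers $\beta_{t,i}$, including the empty product. Its dimension is bounded by a polynomial in $D$. So for any $\eta>0$ we can fix $D$ with

$$
d':=\dim U_{D+1}\le(1+\eta)\,d,\qquad d:=\dim U_D .
$$

Fix a basis $u_1,\dots,u_d$ of $U_D$. Fix a basis $u'_1,\dots,u'_{d'}$ of $U_{D+1}$, scaled so that every $\beta_{t,i}u_\alpha$ has integer coordinates. For $b\ge1$ define

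$$
A_b=\Big\{\sum_{i,\alpha}p_{i\alpha}u_\alpha\theta_i\ :\ p_{i\alpha}\in\mathbb Z,\ 0\le p_{i\alpha}<2^b\Big\}.
$$

The products $u_\alpha\theta_i$ are linearly independent over $\mathbb Q$, so $\log|A_b|=bdn/2$. For $x\in A_b$, identity (5) gives

$$
x\zeta_j=\sum_{t}c_t\Big(\sum_{i,\alpha}p_{i\alpha}\beta_{t,i}u_\alpha\Big)t_j=\sum_t\sum_{\gamma=1}^{d'}c_tu'_\gamma\,y_{t\gamma}(x)\,t_j .
$$

Here each $y_{t\gamma}(x)$ is an integer of absolute value at most $C2^b$, with $C$ independent of $b$.

Shift each such integer by a constant to make it nonnegative, and write its binary digits as $(1+s)/2$ with $s=\pm1$. This expresses $y_{t\gamma}$ as a rational linear combination of $b+C'$ sign functions of $x$, one of them constant, with $C'$ independent of $b$. Therefore

$$
e(A_b)\le nd'(b+C'),\qquad\frac{e(A_b)}{\log|A_b|}\le2(1+\eta)\Big(1+\frac{C'}b\Big). \tag{11}
$$

Taking $\eta$ small and then $b$ large proves Proposition 4.

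For (7), carry out this construction with algebraically independent $\zeta_2,\dots,\zeta_q$. The elements of $A_b$ and the coefficients of the scheme are then rational functions of the $\zeta_j$ over $\mathbb Q$. Exactness of the scheme is a finite list of identities between these functions.

Let $\Phi$ be the product of all their denominators and of the numerators of all differences of distinct elements of $A_b$. At any point where $\Phi\ne0$, the identities specialize to an exact scheme of the same size on a set of the same cardinality. Proposition 5 then gives (7). $\blacksquare$

## Appendix C. Covering the interval

In this appendix we prove Proposition 5 and complete the proof of Theorem 2. We use three properties of $e$:

$$
e(\mu A)\le e(A),\qquad e(A+A')\le e(A)+e(A'),\qquad e(\{0,1\})\le2q. \tag{12}
$$

For the first, rescale the coefficients. For the second, fix one decomposition of each element of the sumset and concatenate the two schemes. For the third, write the vector of magnitudes as a combination of $q$ sign vectors, and write $x=(1+s)/2$. By (12) and binary expansion, the integers in $[-R,R]$ have an exact scheme of size $O(q\log(2+R))$.

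**Covering a constant fraction.** Rescale $A$ so that its least gap is 1. Its elements then have absolute value at most $\kappa=\kappa(A)$. Put $M=2^k$ and $J=\lceil k/\log|A|\rceil$, so that $J\le k$ and $|A|^J\ge M$. Divide $\mathbb R/\mathbb Z$ into $M$ equal cells.

Choose $\mu_1,\dots,\mu_J$ independently and uniformly in $[0,1]$, and consider the sums $\sum_j\mu_ja_j$ for $\boldsymbol a\in A^J$. If $\boldsymbol a\ne\boldsymbol a'$, then $|a_j-a'_j|\ge1$ for some $j$. The variable $\mu_j(a_j-a_j')$ modulo 1 has density at most 2. So the two sums fall in the same cell with probability at most $4/M$.

The expected number of ordered pairs that share a cell is thus at most

$$
|A|^J+4|A|^{2J}/M\le5|A|^{2J}/M.
$$

Fix $\mu_1,\dots,\mu_J$ for which the actual number is at most this bound. By Cauchy–Schwarz, the set $B_0=\mu_1A+\dots+\mu_JA$ meets at least $M/5$ cells.

**Covering every cell.** Suppose a set misses a fraction $\eta$ of the cells. Add to it the set $\{0,i/M\}$, with $i$ uniform in $\{0,\dots,M-1\}$. The expected fraction of cells missed by the sumset is $\eta^2$, so some $i$ achieves at most $\eta^2$.

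Starting from $B_0$, repeat this $h=\lceil\log(4k)\rceil$ times. The resulting set $B$ misses a fraction at most $(4/5)^{4k}<2^{-k}$, and hence misses no cell. By (12), $e(B)\le Je(A)+2qh$.

**Removing the reduction modulo 1.** Elements of $B$ have absolute value at most $k\kappa+h$. Every $x\in[-1,1]$ is therefore within $2^{-k}$ of a point $\hat x=y+p$, where $y\in B$ and $p$ is an integer with $|p|\le k\kappa+h+2$.

The set of all such points has an exact scheme of size $Je(A)+O(q\log(2+k\kappa))$. Encode $x$ by the signs of the nearest such point. Since $|w|\le1$, the error is at most $2^{-k}$. This proves (6).

**The case $K=\mathbb Q$.** In Appendix B we now have $d=d'=1$ and may take $u_1=1$. Thus $\log|A_b|=nb/2$ and $e(A_b)\le nb+O(1)$.

The $\theta_i$ are algebraic. After multiplication by a fixed integer, each nonzero difference of elements of $A_b$ is an algebraic integer whose conjugates are all $O(2^b)$. Its norm has absolute value at least 1, so its own absolute value is at least $2^{-O(b)}$. Hence $\log\kappa(A_b)=O(b)$.

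Taking $b=\lceil\sqrt k\rceil$ in (6) gives

$$
m_W(k)\le\big(nb+O(1)\big)\Big(\frac{2k}{nb}+1\Big)+O(\sqrt k)=2k+O(\sqrt k).\qquad\blacksquare
$$

## Appendix D. Lower bounds

**Proof of Theorem 7.** We use the following result of Katz and Tao [18, Theorem 1.1]. Let $\Gamma$ be a finite set of pairs $(p,p')$ in an abelian group. If each of $p$, $p'$ and $p+p'$ takes at most $R$ values on $\Gamma$, then $p-p'$ takes at most $R^{11/6}$ values.

Restrict a scheme satisfying (1) to $\boldsymbol a=(w_1,w_2,w_3)$. After absorbing a sign into $c_l$, each vector $(t_l(w_1),t_l(w_2),t_l(w_3))$ is one of the four vectors in (3). Let $m_i$ be the number of terms with vector $\boldsymbol t^i$, and let $Y_i(x)$ be the sum of $c_ls_l(x)$ over those terms. Then $Y_i$ takes at most $2^{m_i}$ values, and

$$
\Big\|\sum_{i=0}^3Y_i(x)\,\boldsymbol t^i-x\boldsymbol a\Big\|_\infty\le2^{-k}.
$$

We have $\langle\boldsymbol t^i,\boldsymbol t^i\rangle=3$, and $\langle\boldsymbol t^i,\boldsymbol t^j\rangle=-1$ for $i\ne j$. Put $\alpha_i=\langle\boldsymbol t^i,\boldsymbol a\rangle/4$. Taking the inner product with $(\boldsymbol t^i-\boldsymbol t^j)/4$, which has $\ell_1$ norm 1, gives

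$$
|Y_i(x)-Y_j(x)-(\alpha_i-\alpha_j)x|\le2^{-k}. \tag{13}
$$

Each $\alpha_i-\alpha_j$ is, up to sign, half the sum or difference of two of the weights. It is nonzero because their absolute values differ. Counting values in (13) gives

$$
m_i+m_j\ge k-O(1)\qquad(i\ne j). \tag{14}
$$

For $i=1,2,3$ we have $4\alpha_i=2w_i-(w_1+w_2+w_3)$, so $\alpha_1+\alpha_3=2\alpha_2$. By (13), $|Y_1+Y_3-2Y_2|\le2^{1-k}$.

Put $p=\lfloor2^kY_1\rfloor$, $p'=\lfloor2^kY_3\rfloor$ and $m^*=\max(m_1,m_2,m_3)$. As $x$ varies, each of $p$, $p'$ and $p+p'$ takes at most $6\cdot2^{m^*}$ values. On the other hand, $p-p'$ is within 2 of $2^k(\alpha_1-\alpha_3)x$, so it takes $\Omega(2^k)$ values. The Katz–Tao inequality gives $m^*\ge6k/11-O(1)$.

By (14), the three remaining counts sum to at least $3k/2-O(1)$. The theorem follows from $6/11+3/2=45/22$. $\blacksquare$

**Nonlinear read-outs.** Put $\varepsilon=2^{-k}$. For each sign pattern $\sigma=(s_l(x)t_l(w))_{l\le m}$ that occurs, let $u_\sigma$ and $v_\sigma$ be the supremum and infimum of $xw$ over the pairs with that pattern.

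Suppose there is an affine function $\psi$ with $u_\sigma-\varepsilon\le\psi(\sigma)\le v_\sigma+\varepsilon$ for all $\sigma$. Then $\psi$ is a scheme of size $m+1$ satisfying (1), and we are done.

Otherwise, Farkas' lemma gives nonnegative numbers $\lambda_\sigma,\lambda'_\sigma$ with

$$
\sum_\sigma\lambda_\sigma(1,\sigma)=\sum_\sigma\lambda'_\sigma(1,\sigma),\qquad\sum_\sigma\lambda_\sigma(u_\sigma-\varepsilon)>\sum_\sigma\lambda'_\sigma(v_\sigma+\varepsilon).
$$

The equalities have integer coefficients and the inequality is strict, so these numbers may be taken to be integers. Call their common sum $N$.

Form one input from $\lambda_\sigma$ pairs that nearly attain each $u_\sigma$. Form another from $\lambda'_\sigma$ pairs that nearly attain each $v_\sigma$. The two inputs have length $N$ and identical binary inner products, but their true inner products differ by more than $2N\varepsilon$. No read-out is within $N\varepsilon$ of both, which is a contradiction. $\blacksquare$

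## Appendix E. Larger alphabets

In this appendix we prove Theorem 8. Write $W=\{w_1,\dots,w_q\}$.

**Lower bound.** For $w\ne w'$, subtracting two instances of (1) shows that $t_l(w)\ne t_l(w')$ for at least $k-O(1)$ indices $l$. A function with $r$ values separates at most $\frac{q^2}2(1-\frac1r)$ unordered pairs. Hence

$$
m\,\frac{q^2}{2}\Big(1-\frac1r\Big)\ge\binom q2\big(k-O(1)\big),
$$

which is the stated bound.

**Upper bound.** Put $\pi(\xi)=\prod_{\tau\in T}(\xi-\tau)$, $K=\mathbb Q(\pi(w_1),\dots,\pi(w_q))$ and $E=\mathbb Q(W)$. By algebraic independence, $[E:K]=n:=r^q$. Consider

$$
R=K[z,\xi_1,\dots,\xi_q]\big/\big(\pi(\xi_j)-\pi(w_j)z:\ 1\le j\le q\big).
$$

This ring is free of rank $n$ over $K[z]$, and $R/(z-1)\cong E$ is a field. Localizing $R$ at the prime $(z-1)$ of $K[z]$ gives a Noetherian local ring whose maximal ideal is generated by the non-zero-divisor $z-1$. It is therefore a discrete valuation ring. Its fraction field $F$ has degree $n$ over $K(z)$, and $(z-1)_0$ is a single place $P_*$ with residue field $E$.

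The roots of $\pi$ are simple and rational. By Hensel's lemma, $(z)_0$ consists of $n$ places $P_t$ of degree one, indexed by $t\in T^q$, with $\xi_j(P_t)=t_j$. All the $\xi_j$ have the same pole divisor $H$, and $rH=(z)_\infty$.

Choose $G$ as in Appendix A, and put

$$
V=\mathcal L(G+(r-1)H),\qquad V^+=\mathcal L(G+rH).
$$

Then $\dim V\ge n(r-1)/r$ and $\xi_jV\subset V^+$. Dividing by $z$ shows that $(\ell_t)_t$ is injective on $V^+$. Dividing by $z-1$ shows that evaluation at $P_*$ is injective on $V^+$. We obtain (5), with $w_j$ in place of $\zeta_j$, with $t\in T^q$, and with $n(r-1)/r$ numbers $\theta_i$.

Appendix B now yields the ratio $r/(r-1)$ in place of 2 in (11). Appendix C applies because $T^q$ spans $\mathbb R^q$, and the size of $\max_j|w_j|$ only shifts $k$ by a constant. $\blacksquare$

## References

[1] H. Pouransari, Z. Tu, and O. Tuzel. Least squares binary quantization of neural networks. arXiv:2001.02786, 2020.

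[2] M. Rastegari, V. Ordonez, J. Redmon, and A. Farhadi. XNOR-Net: ImageNet classification using binary convolutional neural networks. *ECCV*, 2016.

[3] S. Zhou, Y. Wu, Z. Ni, X. Zhou, H. Wen, and Y. Zou. DoReFa-Net: Training low bitwidth convolutional neural networks with low bitwidth gradients. arXiv:1606.06160, 2016.

[4] D. Zhang, J. Yang, D. Ye, and G. Hua. LQ-Nets: Learned quantization for highly accurate and compact deep neural networks. *ECCV*, 2018.

[5] Y. Umuroglu, L. Rasnayake, and M. Själander. BISMO: A scalable bit-serial matrix multiplication overlay for reconfigurable computing. *FPL*, 2018.

[6] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 28, 1982.

[7] J. Tapson. Decode late, multiply once: Rethinking the dot product for quantized weights. arXiv:2610.31913, 2026.

[8] R. P. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

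[9] K. Ozaki, Y. Uchino, and T. Imamura. Ozaki scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique. arXiv:2504.08009, 2025.

[10] O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication I. arXiv:2601.17187, 2026.

[11] D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. *J. Complexity*, 4, 1988.

[12] S. Ballet. Curves with many points and multiplication complexity in any extension of $\mathbb F_q$. *Finite Fields Appl.*, 5, 1999.

[13] D. Eisenbud and F.-O. Schreyer. Resultants and Chow forms via exterior syzygies. *J. Amer. Math. Soc.*, 16, 2003.

[14] V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inform. Theory*, 54, 2008.

[15] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inform. Theory*, 60, 2014.

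[16] P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 14, 1965.

[17] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12, 1998.

[18] N. H. Katz and T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, 6, 1999.

[19] R. H. Etkin and E. Ordentlich. The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Trans. Inform. Theory*, 55, 2009.

[20] T. Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. Preprint, 2025.

[21] H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd edition. Springer, 2009.
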